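\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\Fix}{Fix}

\title{A short convergence proof of the extragradient algorithms\\
for split equilibrium problems and nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the weak and strong convergence theorems of Dinh, Son and Anh for a split equilibrium problem with nonexpansive mappings, under the original hypotheses. Each of the five lines of their iteration yields a three-point inequality, and these inequalities telescope when added. Minty's argument then identifies the cluster points. This is done once, for an arbitrary sequence of inputs, and each theorem follows in one paragraph.

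\medskip\noindent
\textbf{Mathematics Subject Classification} 47H09 $\cdot$ 47J25 $\cdot$ 65K10 $\cdot$ 65K15
\end{abstract}

\section{Introduction}

In what follows, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and $A:\mathcal H_1\to\mathcal H_2$ is a bounded linear operator with adjoint $A^*$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. For a bifunction $h:K\times K\to\mathbb R$ and a mapping $N:K\to K$, put
\[
\Sol(K,h)=\{v\in K: h(v,w)\ge0\ \ \forall w\in K\},\qquad \Fix(N)=\{v\in K:Nv=v\}.
\]
Given bifunctions $f$ on $C$ and $g$ on $Q$, and nonexpansive mappings $S:C\to C$ and $T:Q\to Q$, problem (SEPNM) asks for a point of
\[
\Omega=\{q\in\Sol(C,f)\cap\Fix(S):\ Aq\in\Sol(Q,g)\cap\Fix(T)\}.
\]
Taking $S$ and $T$ to be identities gives the split equilibrium problem (SEP) \cite{He,Mou}. Split variational inequalities \cite{CGR} and the split feasibility problem \cite{CE} are further special cases.

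Z.~He \cite{He} solved (SEP) for monotone $f$ and $g$ by means of resolvents. To allow a pseudomonotone $f$ and the mappings $S,T$, Dinh, Son and Anh \cite{DSA} combined that scheme with the extragradient method of \cite{Anh,TMN}. From a point $x^k\in C$ they compute
\begin{equation}\label{step}
\begin{cases}
y^k=\arg\min\{\lambda_kf(x^k,w)+\frac12\|w-x^k\|^2:\ w\in C\},\\[2pt]
z^k=\arg\min\{\lambda_kf(y^k,w)+\frac12\|w-x^k\|^2:\ w\in C\},\\[2pt]
t^k=(1-\alpha)z^k+\alpha Sz^k,\\[2pt]
u^k=T^g_{\alpha_k}At^k,\\[2pt]
s^k=P_C\big(t^k+\mu A^*(Tu^k-At^k)\big),
\end{cases}
\end{equation}
where $P_C$ is the metric projection and $T^g_{\alpha_k}$ is the resolvent of $g$. They prove weak convergence when $x^{k+1}=s^k$, and strong convergence when $x^{k+1}$ is given by a shrinking projection in the sense of \cite{TTK}.

Their proof quotes the extragradient estimate of \cite{Anh}, the firm nonexpansiveness and the fixed point set of the resolvent \cite{CH}, and He's comparison of resolvents with different parameters \cite{He}. It argues four times by contradiction from Opial's condition, and it identifies the limit a second time for the strong theorem. Hieu \cite{Hieu} uses the same tools for a parallel method without $S$ and $T$. A more abstract route to weak convergence is the calculus of Cegielski, Reich and Zalas \cite{CRZ1,CRZ2}. There one has to show that each factor of the iteration is strongly quasi-nonexpansive and weakly regular, and then apply general theorems on Landweber transforms and on products.

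The proof below rests on the observation that the five lines of \eqref{step} are of one kind. Like $y^k$ and $z^k$, the points $t^k$ and $s^k$ minimize a squared norm plus a convex function. All four therefore satisfy a three-point inequality, and the definition of $u^k$ already is such an inequality. With suitably written objective functions, adding the five inequalities controls all the residuals at once. The resolvent properties listed above, subgradients, the operator calculus and the second identification of the limit are then not needed. The extragradient estimate is proved on the way.

The ingredients are known, and our contribution is only their arrangement. For the three-point inequality see \cite{CT}. The objective that we use for $s^k$ is the surrogate functional of Daubechies, Defrise and De~Mol \cite{DDD}. Inequality \eqref{ez} is the estimate of \cite{Anh,TMN} with the test point left free, a device also found in \cite{IOZ}. Lemma~\ref{minty} is Minty's argument \cite{Min} in the form used for bifunctions in \cite{BO,TT}, together with Browder's application of it to nonexpansive mappings \cite{Bro}. The uniqueness argument for the weak cluster point goes back to Opial \cite{Op}. The Cauchy argument in Section~4 appears in \cite{BCW,DSA,Hieu}, and the description of the limit as a nearest point in \cite{BCW,Hieu,TTK}. Drawing weak and strong convergence from one criterion is in the spirit of \cite{BC}.

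Section~2 contains the assumptions and two elementary lemmas. Sections~3 and~4 treat weak and strong convergence, each with its corollary for (SEP).

\section{Preliminaries}

In this section $K$ is a nonempty closed convex subset of a real Hilbert space.

\begin{lemma}[Three-point inequality]\label{three}
Let $m$ minimize $\Phi:K\to\mathbb R$, where $\Phi-\|\cdot\|^2$ is convex. Then
\[
\Phi(m)+\|m-w\|^2\le\Phi(w),\qquad\forall w\in K.
\]
\end{lemma}

\begin{proof}
For $0<\theta<1$, the convexity of $\Phi-\|\cdot\|^2$ and an expansion of the squares give
\[
\Phi(m)\le\Phi\big((1-\theta)m+\theta w\big)\le(1-\theta)\Phi(m)+\theta\Phi(w)-\theta(1-\theta)\|m-w\|^2 .
\]
Subtract $(1-\theta)\Phi(m)$, divide by $\theta$ and let $\theta\downarrow0$.
\end{proof}

The conditions on $g$ and $f$ are those of \cite{DSA}.

\medskip\noindent\textbf{Assumptions $A$.} For all $u,v,w\in Q$:
\begin{itemize}\setlength{\itemsep}{0pt}
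\item[$(A_1)$] $g(u,u)=0$;
\item[$(A_2)$] $g(u,v)+g(v,u)\le0$;
\item[$(A_3)$] $\limsup_{\theta\downarrow0}g(\theta w+(1-\theta)u,v)\le g(u,v)$;
\item[$(A_4)$] $g(u,\cdot)$ is convex and lower semicontinuous.
\end{itemize}
\textbf{Assumptions $B$.} There are $c_1,c_2>0$ such that, for all $x,y,z\in C$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[$(B_1)$] $f(x,x)=0$;
\item[$(B_2)$] $f(x,y)\ge0$ implies $f(y,x)\le0$;
\item[$(B_3)$] $f(x^k,y^k)\to f(x,y)$ whenever $x^k\rightharpoonup x$ and $y^k\rightharpoonup y$ in $C$;
\item[$(B_4)$] $f(x,\cdot)$ is convex and subdifferentiable on $C$;
\item[$(B_5)$] $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$.
\end{itemize}

For $\rho>0$ and $\xi\in\mathcal H_2$, the notation $u=T^g_\rho\xi$ means that $u\in Q$ and $g(u,v)+\frac1\rho\langle v-u,u-\xi\rangle\ge0$ for all $v\in Q$. Written with squared norms, this definition reads
\begin{equation}\label{res}
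\|u-v\|^2+\|u-\xi\|^2\le\|\xi-v\|^2+2\rho\,g(u,v),\qquad\forall v\in Q.
\end{equation}
Under Assumptions $A$ there is exactly one such $u$ \cite{BO,CH}. The two minimizers in \eqref{step} also exist and are unique, their objectives being strongly convex and lower semicontinuous. These classical facts are needed only to state the algorithms: the proofs apply to any points that satisfy \eqref{step}.

The next lemma serves for $g$, $S$ and $T$ alike.

\begin{lemma}\label{minty}
Let $v^k\in K$ and $v^k\rightharpoonup v$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] If $h$ satisfies Assumptions $A$ on $K$ and $\liminf_k h(v^k,w)\ge0$ for all $w\in K$, then $v\in\Sol(K,h)$.
\item[(ii)] If $N:K\to K$ is nonexpansive and $v^k-Nv^k\to0$, then $v\in\Fix(N)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Closed convex sets are weakly closed, so $v\in K$ and $h(w,\cdot)$ is weakly lower semicontinuous. With $(A_2)$ this gives $h(w,v)\le\liminf_k h(w,v^k)\le0$ for every $w\in K$. Hence, for $w_\theta=\theta w+(1-\theta)v$ and $0<\theta<1$,
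\[
0=h(w_\theta,w_\theta)\le\theta h(w_\theta,w)+(1-\theta)h(w_\theta,v)\le\theta h(w_\theta,w),
\]
and $(A_3)$ yields $h(v,w)\ge0$.

(ii) The bifunction $h(x,y)=\langle x-Nx,y-x\rangle$ vanishes for $x=y$, is continuous, is affine in $y$, and satisfies $h(x,y)+h(y,x)=\langle Nx-Ny,x-y\rangle-\|x-y\|^2\le0$. Since $\{v^k\}$ is bounded, $h(v^k,w)\to0$. By (i), $0\le h(v,Nv)=-\|v-Nv\|^2$.
\end{proof}

\section{Weak convergence theorem}

\begin{theorem}[{\cite[Theorem 1]{DSA}}]\label{weak}
Suppose that $g$ and $f$ satisfy Assumptions $A$ and $B$, that $S$ and $T$ are nonexpansive, and that $\Omega\ne\emptyset$. Let the parameters satisfy
\begin{gather*}
0<a\le\lambda_k\le b<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\},\qquad 0<\alpha<1,\\
0<\mu<\frac1{\|A\|^2},\qquad \alpha_k>0,\qquad\liminf_{k\to\infty}\alpha_k>0 .
\end{gather*}
Starting from $x^1\in C$, apply \eqref{step} and set $x^{k+1}=s^k$. Then there is $p\in\Omega$ such that $x^k\rightharpoonup p$, $z^k\rightharpoonup p$ and $u^k\rightharpoonup Ap\in\Sol(Q,g)\cap\Fix(T)$.
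\end{theorem}

We first analyze \eqref{step} without assuming any relation between successive points $x^k$. Define
\begin{align*}
R_k={}&\|x^k-y^k\|^2+\|y^k-z^k\|^2+\|z^k-t^k\|^2+\|t^k-Sz^k\|^2\\
&+\|t^k-s^k\|^2+\|As^k-Tu^k\|^2+\|At^k-u^k\|^2,
\end{align*}
and let $\delta=\min\{1-2bc_1,\ 1-2bc_2,\ 1-\alpha,\ \alpha,\ 1-\mu\|A\|^2,\ \mu\}>0$.

\begin{lemma}\label{key}
Let the data and parameters be as in Theorem~\ref{weak}, and apply \eqref{step} to arbitrary points $x^k\in C$.
\begin{itemize}
\item[(i)] For each $k$ and each $q\in\Omega$,
\[
\|s^k-q\|\le\|t^k-q\|\le\|x^k-q\|\quad\text{and}\quad\delta R_k\le\|x^k-q\|^2-\|s^k-q\|^2 .
\]
\item[(ii)] If $R_k\to0$, then $z^k-x^k\to0$, $u^k-Ax^k\to0$, and every weak subsequential limit of $\{x^k\}$ lies in $\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We omit the superscript $k$. Lemma~\ref{three}, applied to twice the objectives defining $y$ and $z$, gives for $w\in C$
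\begin{align*}
2\lambda_kf(x,y)+\|x-y\|^2+\|y-z\|^2&\le2\lambda_kf(x,z)+\|x-z\|^2,\\
2\lambda_kf(y,z)+\|x-z\|^2+\|z-w\|^2&\le2\lambda_kf(y,w)+\|x-w\|^2 .
\end{align*}
Adding these and using $(B_5)$, we get
\begin{equation}\label{ez}
\|z-w\|^2+\delta\|x-y\|^2+\delta\|y-z\|^2\le\|x-w\|^2+2\lambda_kf(y,w).
\end{equation}
Next, $t$ and $s$ minimize over $w\in C$ the respective functions
\begin{align*}
(1-\alpha)\|w-z\|^2+\alpha\|w-Sz\|^2&=\|w-t\|^2+\text{const},\\
\|w-t\|^2-\mu\|Aw-At\|^2+\mu\|Aw-Tu\|^2&=\|w-t-\mu A^*(Tu-At)\|^2+\text{const}.
\end{align*}
Apply Lemma~\ref{three} to the left-hand sides, with test point $q$. Since $\|Sz-q\|\le\|z-q\|$, $\|Tu-Aq\|\le\|u-Aq\|$ and $\|As-At\|\le\|A\|\|s-t\|$, we obtain
\begin{align}
\|t-q\|^2+\delta\|z-t\|^2+\delta\|t-Sz\|^2&\le\|z-q\|^2,\label{et}\\
\|s-q\|^2+\delta\|t-s\|^2+\delta\|As-Tu\|^2&\le\|t-q\|^2-\mu\|At-Aq\|^2+\mu\|u-Aq\|^2.\label{es}
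\end{align}
Finally, $g(u,Aq)\le-g(Aq,u)\le0$, so \eqref{res} multiplied by $\mu$ gives
\begin{equation}\label{eu}
\mu\|u-Aq\|^2+\delta\|At-u\|^2\le\mu\|At-Aq\|^2 .
\end{equation}
Take $w=q$ in \eqref{ez}, where $f(y,q)\le0$ by $(B_2)$. The sum of \eqref{ez} and \eqref{et} shows that $\|t-q\|\le\|x-q\|$. The sum of \eqref{es} and \eqref{eu} shows that $\|s-q\|\le\|t-q\|$. The sum of all four gives $\|s-q\|^2+\delta R_k\le\|x-q\|^2$.

(ii) By the definition of $R_k$, each of $y^k,z^k,t^k,Sz^k,s^k$ differs from $x^k$ by a term tending to $0$ in norm, and each of $u^k,Tu^k$ differs from $Ax^k$ by such a term. Pass to a subsequence with $x^k\rightharpoonup p$. Then $p\in C$, all these sequences are bounded, $y^k,z^k\rightharpoonup p$, and $u^k\rightharpoonup Ap$. Lemma~\ref{minty}(ii) gives $p\in\Fix(S)$ and $Ap\in\Fix(T)$. For $w\in C$ and $v\in Q$, \eqref{ez} and \eqref{res} give
\[
f(y^k,w)\ge\frac{\|z^k-w\|^2-\|x^k-w\|^2}{2\lambda_k},\qquad
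g(u^k,v)\ge\frac{\|u^k-v\|^2-\|At^k-v\|^2}{2\alpha_k}.
\]
Both numerators tend to $0$, and both denominators are bounded away from $0$. Hence $p\in\Sol(C,f)$ by $(B_3)$, and $Ap\in\Sol(Q,g)$ by Lemma~\ref{minty}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weak}]
Since $s^k=x^{k+1}$, Lemma~\ref{key}(i) shows that $\|x^k-q\|$ is nonincreasing, hence convergent, for each $q\in\Omega$, and therefore that $R_k\to0$. So $\{x^k\}$ is bounded, and its weak subsequential limits lie in $\Omega$ by Lemma~\ref{key}(ii). If $p$ and $p'$ are two of them, then
\[
2\langle x^k,p-p'\rangle=\|x^k-p'\|^2-\|x^k-p\|^2+\|p\|^2-\|p'\|^2
\]
converges. Thus $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. Consequently $x^k\rightharpoonup p\in\Omega$, and Lemma~\ref{key}(ii) gives $z^k\rightharpoonup p$ and $u^k\rightharpoonup Ap$.
\end{proof}

For identity mappings $S$ and $T$ we have $t^k=z^k$, and the theorem specializes to (SEP).

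\begin{corollary}
If $S$ and $T$ are identities in Theorem~\ref{weak}, then $x^k,z^k\rightharpoonup p$ and $u^k\rightharpoonup Ap$ for some $p\in\Sol(C,f)$ with $Ap\in\Sol(Q,g)$.
\end{corollary}

\section{Strong convergence theorem}

\begin{theorem}[{cf.\ \cite[Theorem 2]{DSA}}]\label{strong}
Let the data and parameters be as in Theorem~\ref{weak}. Starting from $x^1\in C_1=C$, apply \eqref{step} and set
\[
C_{k+1}=\{r\in C_k:\ \|s^k-r\|\le\|t^k-r\|\le\|x^k-r\|\},\qquad x^{k+1}=P_{C_{k+1}}(x^1).
\]
Then there is $p\in\Omega$ such that $x^k\to p$, $z^k\to p$ and $u^k\to Ap\in\Sol(Q,g)\cap\Fix(T)$. Moreover, $p$ is the point of $\Omega$ nearest to $x^1$.
\end{theorem}

\begin{proof}
After squaring, the two inequalities defining $C_{k+1}$ are affine in $r$. By induction and Lemma~\ref{key}(i), every $C_k$ is therefore closed and convex and contains $\Omega$, so the iteration is well defined. Lemma~\ref{three} for $\Phi=\|\cdot-x^1\|^2$ on $C_k$ reads
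\begin{equation}\label{proj}
\|x^k-x^1\|^2+\|x^k-r\|^2\le\|r-x^1\|^2,\qquad\forall r\in C_k .
\end{equation}
Taking $r\in\Omega$ shows that $\|x^k-x^1\|$ is bounded. Taking $r=x^m$ with $m\ge k$ shows that it is nondecreasing, hence convergent, and then that $\{x^k\}$ is a Cauchy sequence. Its limit $p$ belongs to every $C_{k+1}$, so $\|s^k-p\|\le\|x^k-p\|\to0$. As $x^k$ and $s^k$ have the same limit, Lemma~\ref{key}(i) gives $R_k\to0$. Lemma~\ref{key}(ii) now gives $p\in\Omega$, $z^k\to p$ and $u^k\to Ap$. Letting $k\to\infty$ in \eqref{proj} with $r\in\Omega$ proves the last assertion.
\end{proof}

\begin{corollary}
If $S$ and $T$ are identities in Theorem~\ref{strong}, then $x^k,z^k\to p$ and $u^k\to Ap$, where $p$ is the solution of (SEP) nearest to $x^1$.
\end{corollary}

\noindent\textbf{Conclusion.}
Both theorems of \cite{DSA} follow, with unchanged hypotheses and parameter ranges, from one sum of three-point inequalities and Minty's argument. The two algorithms differ only in the reason why $\|x^k-q\|^2-\|s^k-q\|^2$ tends to zero. In the first these differences telescope, and in the second $x^k$ and $s^k$ have a common strong limit.

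\end{document}
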